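\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathrm W}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\h}{\mathbf h}
\newcommand{\cP}{\mathcal P}
\newcommand{\ball}{\mathbb B}
\newcommand{\asum}{a^{\mathrm{sum}}}
\newcommand{\ainv}{a^{\mathrm{inv}}}
\newcommand{\pr}{\mathrm{pr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Neural approximation of Gromov--Wasserstein distance via rigid-motion invariant sketches of optimal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Wang approximate the Wasserstein distance by a sum-pooling network whose size does not depend on the number of input points, but whose latent dimension is exponential in the ambient dimension $d$. They ask whether a sketch that is invariant to rigid motions can achieve the same for the Gromov--Wasserstein distance and for the Wasserstein distance under rigid motions. We show that it can, and we prove matching upper and lower bounds on the latent dimension for every $d$ and every small additive error $\epsilon$.

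For the Wasserstein distance under rigid motions, the exponential dependence is unavoidable: the optimal dimension is $(\Theta(1)/\epsilon)^d$ among all continuous encoders. For the Gromov--Wasserstein distance it disappears. A single continuous, exactly invariant sketch of dimension $\exp(\Theta(\epsilon^{-2}))$ serves point sets of all sizes in all dimensions, and no continuous encoder does better. Sum pooling cannot match this sketch. For $d\ge\epsilon^{-2}$, its optimal latent dimension is $d\cdot\exp(\Theta(\epsilon^{-2}))$. The upper bounds rest on a sharp moment theorem: two measures on the unit ball that share their moments up to degree $K$ are at Gromov--Wasserstein distance $O(\sqrt{\min(d,K)}/K)$.
\end{abstract}

\section{Introduction}

A common way to learn a distance between point sets is to encode each set as a vector and to let a second network compare the two vectors. Chen and Wang \cite{CW} analyze this design for the $p$-Wasserstein distance $\W_p$. Their architecture, ProductNet, is
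\begin{equation}\label{eq:net}
\rho\big(\phi(\h(A))+\phi(\h(B))\big),\qquad \h(A)=\sum_{(x,w_x)\in A}w_x\,h(x),
\end{equation}
where $h,\phi,\rho$ are multilayer perceptrons (MLPs). They prove that the \emph{latent dimension}, which is the length of $\h(A)$, can be bounded by a covering number of the domain, however many points the inputs have. On the Euclidean unit ball $\ball^d$ with additive error $\epsilon$, this bound is $(C/\epsilon)^d$.

Shapes and embedded data sets usually come without a preferred coordinate system, so one wants a distance that also ignores rigid motions of each input. The standard choices are the Wasserstein distance under rigid motions (the Procrustes--Wasserstein distance $\PW_p$) and the Gromov--Wasserstein distance $\GW_p$. Chen and Wang close their paper by asking for size-independent networks for these two distances, built on a sketch that is invariant to both permutations and orthogonal maps \cite[Section 5]{CW}.

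Both distances are Lipschitz with respect to $\W_p$. So if exact invariance is dropped, the bound $(C/\epsilon)^d$ carries over. We determine how far this bound can be improved, what invariance costs, and what sum pooling costs. Write $\cP_d$ for the space of probability measures on $\ball^d$, in which the weighted point sets are dense.

\begin{definition}[Sketch]\label{def:sketch}
Let $D$ be $\GW_p$ or $\PW_p$. An \emph{$\epsilon$-sketch} for $D$ of dimension $a\ge1$ is a continuous map $\h:\cP_d\to\R^a$ such that $\h(A)=\h(B)$ implies $D(A,B)\le\epsilon$. It is \emph{sum-pooling} if $\h(A)=\int h\,dA$ for a continuous $h$. It is \emph{invariant} if $\h(A)=\h(B)$ whenever $B$ is the image of $A$ under a rigid motion. The least dimensions of an arbitrary, a sum-pooling and an invariant $\epsilon$-sketch are denoted $a(D)$, $\asum(D)$ and $\ainv(D)$.
\end{definition}

Up to a constant factor in $\epsilon$, the sketches are exactly the continuous encoders on top of which a network can approximate $D$ (Lemma \ref{lem:readout}).

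\paragraph{Contributions.} Put $\Phi_d(t)=(1+t^2/d)^{d/2}$. This quantity increases with $d$ and never exceeds $e^{t^2/2}$. Our main result is the following; see also Table \ref{tab}.

\begin{theorem}\label{thm:main}
For every $1\le p<\infty$ there are constants $c,C>0$ such that, for all $d\ge1$ and $0<\epsilon\le c$,
\begin{enumerate}
\item[(a)] $\Phi_d(c/\epsilon)\le a(\GW_p)\le\ainv(\GW_p)\le\Phi_d(C/\epsilon)$;
\item[(b)] $c\,d\,\Phi_d(c/\epsilon)\le\asum(\GW_p)\le d\,\Phi_d(C/\epsilon)$;
\item[(c)] $a(\PW_p)$, $\ainv(\PW_p)$ and $\asum(\PW_p)$ all lie between $(c/\epsilon)^d$ and $(C/\epsilon)^d$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\caption{Optimal latent dimension for additive error $\epsilon$. Constants depend only on $p$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Distance & Arbitrary or invariant encoder & Sum pooling\\
\midrule
$\PW_p$ & $(\Theta(1)/\epsilon)^d$ & $(\Theta(1)/\epsilon)^d$\\
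$\GW_p$, $d\le\epsilon^{-2}$ & $\big(\Theta(1)/(\epsilon\sqrt d)\big)^d$ & $\big(\Theta(1)/(\epsilon\sqrt d)\big)^d$\\
$\GW_p$, $d\ge\epsilon^{-2}$ & $\exp(\Theta(\epsilon^{-2}))$ & $d\cdot\exp(\Theta(\epsilon^{-2}))$\\
\bottomrule
\end{tabular}
\end{table}

Thus exact invariance costs only a constant factor in $\epsilon$, whereas sum pooling costs a factor $d$ for $\GW_p$. We obtain two networks for $\GW_p$. The first is exactly invariant, and its weights depend on neither the number of points nor $d$ (Corollary \ref{cor:invnet}). The second is an ordinary ReLU ProductNet with $O_{\epsilon,p}(d^2)$ parameters (Corollary \ref{cor:sumnet}).

The upper bounds start from a sharp theorem on moment matching (Theorem \ref{thm:moments}). It reduces the problem to storing a moment tensor of order $K\approx\epsilon^{-2}$, which has $d^{\Theta(K)}$ entries. We compress this tensor continuously, and compatibly with rotations, to $e^{O(K)}$ numbers. For the lower bounds, we use the waist inequality to handle all continuous encoders. A separate argument with regular $M$-ellipsoids shows that for sum pooling the costs in $d$ and in $\epsilon$ multiply. Proofs of three auxiliary lemmas are in Appendix \ref{app}.

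\paragraph{Related work.} For sets of $N$ points, DeepSets \cite{Zaheer} is universal with latent dimension $2Nd+1$ \cite{DG}, and $d(N-1)$ is necessary \cite{SNS}. Siegel et al.\ \cite{SHLSD} give approximation rates for networks invariant to permutations and rigid motions, with an exponent that grows with $Nd$. Universality for inputs of arbitrary size is studied in \cite{YLD}. The closest work is \cite{CW}. For $\GW_p$ and $\PW_p$ we know of no earlier bound on the dimension of a size-independent sketch that improves on the covering number, and of no earlier lower bound.

The Gromov--Wasserstein distance is due to M\'emoli \cite{Memoli}. Its sampling and quantization rates are studied in \cite{ZGMS,LOW,BE}. A sample is random and an optimal quantizer is discontinuous, so neither is a sketch in our sense. Houry, Feydy and Vialard \cite{HFV} speed up Gromov--Wasserstein solvers with low-rank features, and they append the squared norm as an extra coordinate, as we do. The shape of $\log\Phi_d$, with its change of regime, is familiar from the bit complexity of approximate inner products found by Alon and Klartag \cite{AK}.

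We borrow several techniques. Bounds on $\W_1$ from matching moments are dual to Jackson's theorem \cite{NS,KV}. Comparing smoothed measures through their moments is standard, with Gaussian noise \cite{WY} and with band-limited noise \cite{DKN}. Soft thresholding of hierarchical tensors is due to Bachmayr and Schneider \cite{BS}. Our sum-pooling sketch uses Johnson--Lindenstrauss projections \cite{JL}.

\section{Preliminaries}

We fix $1\le p<\infty$. The letters $c,C$ and the $O(\cdot)$ notation stand for positive constants that depend only on $p$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm. The image of a measure $A$ under a map $g$ is $gA$.

\paragraph{Distances.} For $A,B\in\cP_d$ define
\begin{gather*}
\W_p(A,B)=\min\big\||X-Y|\big\|_p,\qquad \PW_p(A,B)=\min_g\W_p(gA,B),\\
\GW_p(A,B)=\min\big\||X-X'|-|Y-Y'|\big\|_p .
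\end{gather*}
Here $(X,Y)$ ranges over couplings of $A$ and $B$, the pair $(X',Y')$ is an independent copy of $(X,Y)$, and $g$ ranges over the rigid motions (isometries) of $\R^d$. All three are pseudometrics, they increase with $p$, and $\GW_p\le2\PW_p\le2\W_p$. The distance $\GW_p$ is also defined between measures in different dimensions. The space $(\cP_d,\W_p)$ is compact.

Let $\bar A\in\cP_d$ be the law of $(X-\E X)/2$ for $X\sim A$. The map $A\mapsto\bar A$ is continuous, it halves $\GW_p$ and $\PW_p$, and it turns rigid motions into orthogonal maps.

\paragraph{Sketches and networks.} The sketches of \cite{CW} come with a decoder back to point sets. Definition \ref{def:sketch} omits the decoder, because a network does not need it.

\begin{lemma}\label{lem:readout}
Let $D$ be a pseudometric on a set $\mathcal Y$, and let $\h:\mathcal Y\to\R^a$.
\begin{enumerate}
\item[(i)] If some function of $(\h(A),\h(B))$ is always within $\epsilon$ of $D(A,B)$, then $\h(A)=\h(B)$ implies $D(A,B)\le2\epsilon$.
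\item[(ii)] Suppose that $\h$ is bounded and that, for some $\tau>0$, $|\h(A)-\h(B)|<\tau$ implies $D(A,B)\le2\epsilon$. Then there are MLPs $\phi,\rho$ such that $\rho(\phi(\h(A))+\phi(\h(B)))$ is always within $5\epsilon$ of $D(A,B)$. Every $\epsilon$-sketch satisfies this hypothesis.
\end{enumerate}
\end{lemma}

Our lower bounds use only finite point sets. By (i), they apply to every network that is accurate on finite point sets, whatever its readout.

\paragraph{Results from the literature.} We use the following three theorems.

\begin{theorem}[Separating invariants, see \cite{DG}]\label{thm:DG}
Let $O(m)$ act linearly on a finite-dimensional real vector space, and let $\mathcal T$ be an invariant semialgebraic subset of dimension at most $n$. There is a polynomial map $Q:\mathcal T\to\R^{2n+1}$ whose fibers are exactly the orbits.
\end{theorem}

Indeed, finitely many invariant polynomials separate the orbits, and a generic linear map to $\R^{2n+1}$ is injective on the image of $\mathcal T$ under these polynomials.

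\begin{theorem}[Waist inequality \cite{Gromov,Klartag}]\label{thm:waist}
Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, and let $1\le a\le n$. Every continuous map $\R^n\to\R^a$ has a fiber $S$ such that $\gamma_n(S+t\ball^n)\ge\gamma_a(t\ball^a)$ for all $t>0$.
\end{theorem}

\begin{theorem}[Regular $M$-ellipsoids {\cite[Chapter 7]{Pisier}}]\label{thm:pisier}
There is a universal constant $C_0$ with the following property. For every symmetric convex body $\mathcal K\subset\R^a$ there is a centered ellipsoid $\mathcal E$ such that, for all $R>0$, the body $\mathcal K$ is covered by $e^{C_0a/R}$ translates of $R\mathcal E$, and $\mathcal E$ is covered by $e^{C_0a/R}$ translates of $R\mathcal K$.
\end{theorem}

The last theorem is usually stated for $R\ge1$. The case $R<1$ follows, because a symmetric convex body is covered by $(3/R)^a$ translates of its dilate by $R$.

\section{Sketching point sets up to rigid motion}

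\subsection{Moments control the Gromov--Wasserstein distance}

For $A\in\cP_d$, define the moment tensor
\[
T_K(A)=\int\big(1,|x|^2,x\big)^{\otimes K}\,dA(x)\in(\R^2\oplus\R^d)^{\otimes K}.
\]
Tensors carry the Frobenius norm $\|\cdot\|_F$.

\begin{theorem}\label{thm:moments}
Let $A,B\in\cP_d$ and $K\ge1$.
\begin{enumerate}
\item[(i)] If $A$ and $B$ have the same moments up to degree $K$, then $\GW_p(A,B)\le C\sqrt d/K$ and $\W_p(A,B)\le Cd/K$.
\item[(ii)] If $\|T_K(A)-T_K(B)\|_F\le e^{-K}$, then $\GW_p(A,B)\le C/\sqrt K$.
\end{enumerate}
\end{theorem}

The entries of $T_K$ are moments of degree at most $2K$. Hence equal moments up to degree $K$ give $\GW_p\le C\sqrt{\min(d,K)}/K$. We show after Theorem \ref{thm:lower} that this is sharp for all $d$ and $K$.

To prove the theorem we attach to each $x\in\ball^d$ a random \emph{label} $\Lambda_x$, and couple $A$ to $B$ by matching labels. Let $q_x$ be the density of $\Lambda_x$ with respect to a fixed measure, and put $q_A=\int q_x\,dA(x)$.

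\begin{lemma}\label{lem:label}
Suppose that $\delta>0$ and a measurable function $F$ satisfy
\[
\big\|F(\Lambda_x,z)-|x-z|^2\big\|_p\le\delta|x-z|+\delta^2\qquad\text{for all }x,z\in\ball^d .
\]
If $\|q_A-q_B\|_1\le\eta$, then $\GW_p(A,B)\le8\delta+4\eta^{1/p}$.
\end{lemma}

\begin{proof}
Put $\hat s=\min(2,\sqrt{F_+})$ and $s=|x-z|$. Then $|\hat s-s|$ is at most $|F-s^2|/s$ and at most $|F-s^2|^{1/2}$. The first bound for $s\ge\delta$ and the second for $s<\delta$ give $\|\hat s-s\|_p\le2\delta$.

Couple $q_A$ and $q_B$ so that the two labels differ with probability at most $\eta$. Draw $X\sim A$ and $Y\sim B$ from their conditional laws given the respective labels. For every fixed $z\in\ball^d$,
\[
\big\||X-z|-|Y-z|\big\|_p\le4\delta+2\eta^{1/p}.
\]
Now write $|X-X'|-|Y-Y'|=(|X-X'|-|Y-X'|)+(|X'-Y|-|Y'-Y|)$. Apply the bound conditionally, with $z=X'$ in the first term and $z=Y$ in the second.
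\end{proof}

The natural label is a noisy copy $L=x+\sigma Z$ of $x$. It satisfies
\begin{equation}\label{eq:power}
|L-z|^2-|L-x|^2=|x-z|^2+2\sigma\langle Z,x-z\rangle .
\end{equation}
The error on the right does not grow with $d$. The fluctuations of $|L-x|^2$ do, but this quantity is the same for every $z$. We therefore record it, approximately, in a second part of the label.

Fix a smooth, even, real function $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$. Let $\varphi$ be the square of its unitary Fourier transform. Then $\varphi$ is an even probability density with all moments finite. It extends to an entire function, and Plancherel's identity gives
\begin{equation}\label{eq:strip}
\int_\R|\varphi(t+iy)|\,dt=\int\chi(\xi)^2e^{2y\xi}\,d\xi\le e^{2|y|}\qquad(y\in\R).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:moments}(i)]
Let $\sigma=8e\sqrt d/K$ and $\sigma'=\sigma/\sqrt d$. Let $Z_1,\dots,Z_d,\zeta$ be independent with density $\varphi$. The label is $(L,\ell)$, where
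\[
L=x+\sigma Z,\qquad \ell=\pm|L-x|+\sigma'\zeta,
\]
and the sign is uniform and independent. Put $F=|L-z|^2-\ell^2$. By \eqref{eq:power},
\[
F-|x-z|^2=2\sigma\langle Z,x-z\rangle\mp2\sigma\sigma'|Z|\zeta-\sigma'^2\zeta^2 .
\]
Khintchine's inequality gives $\|\langle Z,u\rangle\|_p\le C|u|$, and also $\||Z|\|_p\le C\sqrt d$. So Lemma \ref{lem:label} applies with $\delta=C\sigma$.

The Lebesgue density of the label is
\[
q_x(L,\ell)=\frac1{2\sigma'}\Big[\varphi\Big(\frac{\ell-\varrho}{\sigma'}\Big)+\varphi\Big(\frac{\ell+\varrho}{\sigma'}\Big)\Big]\prod_{j=1}^d\frac1\sigma\varphi\Big(\frac{L_j-x_j}\sigma\Big),
\qquad \varrho^2=\sum_j(L_j-x_j)^2 .
\]
The bracket is even and entire in $\varrho$, so $q_x(L,\ell)$ is entire in $x\in\mathbb C^d$. For $x=u+iv$ with $u,v\in\R^d$ we have
\[
2(\operatorname{Im}\varrho)^2=|\varrho^2|-\operatorname{Re}\varrho^2\le(|L-u|^2+|v|^2)-(|L-u|^2-|v|^2)=2|v|^2 .
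\]
Integrating first in $\ell$ and then in $L$, and using \eqref{eq:strip}, we get $\|q_{u+iv}\|_1\le\exp(4\sqrt d\,|v|/\sigma)$.

Expand $q_x=\sum_jq_x^{(j)}$ into homogeneous polynomials in $x$. For $x\in\ball^d$, Cauchy's formula for $\lambda\mapsto q_{\lambda x}$ on the circle $|\lambda|=e$ gives
\[
\|q_x^{(j)}\|_1\le e^{-j}\exp(4e\sqrt d/\sigma)=e^{K/2-j}.
\]
The terms with $j\le K$ have the same integral under $A$ and $B$. Hence $\|q_A-q_B\|_1\le2e^{-K/2}$, and $\GW_p(A,B)\le C\sigma+Ce^{-K/(2p)}\le C\sqrt d/K$.

In the same coupling, $|X-Y|\le|X-L|+|Y-L|$ whenever the labels agree. So $\W_p(A,B)\le C\sigma\sqrt d+Ce^{-K/(2p)}\le Cd/K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}(ii)]
Let $\sigma=100/\sqrt K$. Let $G$ be a standard Gaussian vector in $\R^d$, and let $\zeta$ be independent of $G$ with density $\varphi$. The label is $(L,\ell)$, where
\[
L=x+\sigma G,\qquad\ell=w_x(L)+\zeta,\qquad w_x(L)=\frac{2\langle x,L\rangle-|x|^2}{\sigma^2}.
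\]
Put $F=\sigma^2(\ell-w_z(L))$. By \eqref{eq:power}, $F=|x-z|^2+2\sigma\langle G,x-z\rangle+\sigma^2\zeta$. So Lemma \ref{lem:label} applies with $\delta=C\sigma$, and it suffices to prove $\|q_A-q_B\|_1\le3e^{-K/2}$.

With respect to the product of $N(0,\sigma^2I)$ and Lebesgue measure, the label has density $e^{w/2}\varphi(\ell-w)$, where $w=w_x(L)$. Expand this function as $\sum_jc_j(\ell)w^j$. By \eqref{eq:strip}, its $L_1(d\ell)$ norm is at most $e^{3|w|}$ for complex $w$. Cauchy's formula on $|w|=j/3$ gives $\|c_j\|_1\le(9/j)^j$ for $j\ge1$. With $\mu=A-B$, we obtain
\begin{equation}\label{eq:series}
\|q_A-q_B\|_1\le\sum_{j\ge1}(9/j)^jm_j,\qquad
m_j^2=\iint\E\big[w_x(\sigma G)^jw_{x'}(\sigma G)^j\big]\,d\mu(x)\,d\mu(x').
\end{equation}

Here $w_x(\sigma G)=2\langle x,G\rangle/\sigma-|x|^2/\sigma^2$. By the binomial theorem and Wick's formula, the expectation in \eqref{eq:series} is a linear combination of monomials
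\[
|x|^{2\alpha}|x'|^{2\alpha'}\langle x,x'\rangle^{\beta}\qquad\text{with }\alpha+\beta\le j\text{ and }\alpha'+\beta\le j .
\]
The absolute values of the coefficients sum to at most
\[
\E\big(2G_1/\sigma+\sigma^{-2}\big)^{2j}\le\big(2\sqrt{2j}/\sigma+\sigma^{-2}\big)^{2j}\le\big(\max(j,K)/30\big)^{2j}.
\]
The double integral of such a monomial is the inner product of $\int|x|^{2\alpha}x^{\otimes\beta}d\mu$ and $\int|x|^{2\alpha'}x^{\otimes\beta}d\mu$. Each of these tensors has norm at most $2$. For $j\le K$, each is a block of $T_K(A)-T_K(B)$, and so has norm at most $e^{-K}$. Therefore
\[
\|q_A-q_B\|_1\le e^{-K}\sum_{j\le K}\frac{(K/2)^j}{j!}+2\sum_{j>K}2^{-j}\le3e^{-K/2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lowdim}
Let $0<\epsilon\le1$. Then $\asum(\PW_p)$ and $\ainv(\PW_p)$ are at most $(C/\epsilon)^d$. If $d\le\epsilon^{-2}$, then $\asum(\GW_p)$ and $\ainv(\GW_p)$ are at most $\big(C/(\epsilon\sqrt d)\big)^d$.
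\end{corollary}

\begin{proof}
There are $n=\binom{d+K}d\le(e+eK/d)^d$ moments of degree at most $K$. By Theorem \ref{thm:moments}(i), they form a sum-pooling $(\epsilon/2)$-sketch for $\PW_p$ when $K=\lceil Cd/\epsilon\rceil$, and for $\GW_p$ when $K=\lceil C\sqrt d/\epsilon\rceil$. The group $O(d)$ acts linearly on moment vectors. Applying the map $Q$ of Theorem \ref{thm:DG} to the moments of $\bar A$ gives an invariant $\epsilon$-sketch of dimension $2n+1$.
\end{proof}

\subsection{An invariant sketch for all sizes and all dimensions}

\begin{theorem}\label{thm:inv}
Let $0<\epsilon\le1$. There are $a\le\exp(C/\epsilon^2)$, $\tau>0$ and a bounded map $\h:\bigcup_d\cP_d\to\R^a$ that is continuous and invariant on each $\cP_d$, such that $|\h(A)-\h(B)|<\tau$ implies $\GW_p(A,B)\le\epsilon$.
\end{theorem}

\begin{proof}
Let $K=\lceil C/\epsilon^2\rceil\ge2$, $r=\lceil36K^24^Ke^{2K}\rceil$ and $\theta=2^K/r$. Linear isometries act on $\R^2\oplus\R^d$ through the second summand, and hence on tensors.

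\emph{Step 1: thresholding.} Call $I\subset\{1,\dots,K\}$ a \emph{cut} if it is a singleton or a proper initial segment. There are at most $2K$ cuts, and any two are nested or disjoint. For a tensor $T$ of order $K$, let $T^I$ be the matrix whose rows are indexed by the tensor factors in $I$ and whose columns are indexed by the others. Let $S_I$ be the map on tensors that replaces each singular value $s$ of $T^I$ by $(s-\theta)_+$. This map is continuous and commutes with $O(d)$.

We claim that $S_I$ increases neither the rank nor the nuclear norm of $T^J$, for any cut $J$. By the singular value decomposition, $(S_IT)^I=PT^I=T^IP'$ for matrices $P,P'$ of operator norm at most $1$. If $I\subset J$ or $I\cap J=\emptyset$, then $P$ acts on factors that all lie on one side of $J$. If $J\subset I$, the same holds for $P'$. In each case $(S_IT)^J$ is $T^J$ multiplied on one side by a contraction, which proves the claim.

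Apply all the maps $S_I$ to $T_K(\bar A)$ in a fixed order, and call the result $\widetilde T(A)$. The initial tensor is an average of product tensors of norm at most $3^{K/2}\le2^K$. So all nuclear norms across cuts are at most $2^K$ throughout. Consequently, the step $S_I$ leaves rank at most $2^K/\theta=r$ across $I$. It moves the tensor by
\[
\Big(\sum_s\min(s,\theta)^2\Big)^{1/2}\le\sqrt{\theta2^K}\le\frac{e^{-K}}{6K}.
\]
Thus $\widetilde T(A)$ has rank at most $r$ across every cut, has norm at most $2^K$, and satisfies
\begin{equation}\label{eq:trunc}
\|\widetilde T(A)-T_K(\bar A)\|_F\le e^{-K}/3 .
\end{equation}

\emph{Step 2: the sketch.} The column space of $\widetilde T(A)^{\{i\}}$ has dimension at most $r$ for each $i$. Let $V_A\subset\R^d$ be the sum of the projections of these $K$ spaces to $\R^d$. Then $\dim V_A\le Kr$ and $\widetilde T(A)\in(\R^2\oplus V_A)^{\otimes K}$.

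Put $m=2Kr$. Let $\mathcal T\subset(\R^2\oplus\R^m)^{\otimes K}$ consist of the tensors with norm at most $2^K$ and rank at most $r$ across every cut. This set is compact, semialgebraic and $O(m)$-invariant. Because of the rank bounds on initial segments, each $T\in\mathcal T$ has the tensor-train form $T_{i_1\dots i_K}=M_1(i_1)\cdots M_K(i_K)$, with matrices of size at most $r\times r$ \cite{Oseledets}. Hence $\dim\mathcal T\le K(m+2)r^2$. Theorem \ref{thm:DG} gives a map $Q:\mathcal T\to\R^a$ with $a=e^{O(K)}$. Define
\[
\h(A)=Q\big(\iota_A\widetilde T(A)\big),
\]
where $\iota_A:V_A\to\R^m$ is any linear isometric embedding. Two choices of $\iota_A$ differ by an element of $O(m)$. So $\h$ is well defined, invariant and bounded.

To check continuity, let $A_n\to A$ in $\cP_d$. Since $\dim(V_A+V_{A_n})\le m$, we may extend $\iota_A$ to an isometric embedding $\iota_n$ of $V_A+V_{A_n}$. Then
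\[
\|\iota_n\widetilde T(A_n)-\iota_A\widetilde T(A)\|_F=\|\widetilde T(A_n)-\widetilde T(A)\|_F\to0,
\]
and so $\h(A_n)\to\h(A)$.

\emph{Step 3: accuracy.} By compactness of $\mathcal T$ there is $\tau>0$, depending only on $K$, such that $|Q(T)-Q(T')|<\tau$ implies $\|UT-T'\|_F\le e^{-K}/3$ for some $U\in O(m)$. Let $A\in\cP_d$ and $B\in\cP_{d'}$ satisfy $|\h(A)-\h(B)|<\tau$, and take the corresponding $U$. Extend $U\iota_A$ and $\iota_B$ to linear isometric embeddings of $\R^d$ and $\R^{d'}$ into $\R^{m+d+d'}$. By \eqref{eq:trunc}, the images of $\bar A$ and $\bar B$ have moment tensors within $e^{-K}$ of each other. Theorem \ref{thm:moments}(ii) gives $\GW_p(A,B)=2\GW_p(\bar A,\bar B)\le\epsilon$.
\end{proof}

Lemma \ref{lem:readout}(ii), applied to $\mathcal Y=\bigcup_d\cP_d$, now yields the following.

\begin{corollary}\label{cor:invnet}
For every $\epsilon>0$ there are an encoder $\h$ as in Theorem \ref{thm:inv} and one pair of MLPs $\phi,\rho$ such that $\rho(\phi(\h(A))+\phi(\h(B)))$ is within $\epsilon$ of $\GW_p(A,B)$, for weighted point sets of all sizes in unit balls of all dimensions. The network is symmetric in $A$ and $B$, and exactly invariant to permutations and rigid motions of each.
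\end{corollary}

\subsection{Sum-pooling networks of polynomial size}

The encoder of Theorem \ref{thm:inv} is a fixed nonlinear layer that adapts to the subspace $V_A$. A sum-pooling encoder must choose its subspaces in advance. It turns out that $O_{\epsilon,p}(d)$ subspaces are enough.

\begin{lemma}\label{lem:JL}
Let $0<\epsilon\le1$ and $k=\lceil\epsilon^{-2}\rceil$. Let $\kappa:\R^k\to2\ball^k$ be a continuous map that is the identity on $2\ball^k$. There are $M\le Cd\epsilon^{-2p}$ matrices $P_1,\dots,P_M\in\R^{k\times d}$ such that the maps $\Pi_b=\kappa\circ P_b$ satisfy
\[
\frac1M\sum_{b=1}^M\GW_p(A,\Pi_bA)\le C\epsilon\qquad\text{for every }A\in\cP_d .
\]
\end{lemma}

\begin{corollary}\label{cor:sumnet}
For $0<\epsilon\le1$ we have $\asum(\GW_p)\le d\exp(C/\epsilon^2)$. Moreover, a ReLU network of the form \eqref{eq:net} with $O_{\epsilon,p}(d^2)$ parameters approximates $\GW_p$ to within $\epsilon$ on all weighted point sets in $\ball^d$.
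\end{corollary}

\begin{proof}
It suffices to achieve error $C\epsilon$. By Lemma \ref{lem:JL} and the triangle inequality,
\begin{equation}\label{eq:heads}
\Big|\GW_p(A,B)-\frac1M\sum_b\GW_p(\Pi_bA,\Pi_bB)\Big|\le C\epsilon .
\end{equation}
Let $h(x)$ list the monomials of degree at most $2k$ in $\Pi_b(x)$, for every $b$. There are $M\binom{3k}k\le d\exp(C/\epsilon^2)$ of them. If $\int h\,dA=\int h\,dB$, then Theorem \ref{thm:moments}(ii), rescaled by $2$, bounds each term of the sum in \eqref{eq:heads} by $C\epsilon$. This proves the first claim.

For the second, let $\kappa$ clip each coordinate to $[-2,2]$ and then apply the nearest-point projection $\kappa_0$ onto $2\ball^k$. On point sets in $[-2,2]^k$, the function $\GW_p(\kappa_0A',\kappa_0B')$ is symmetric and Lipschitz in $\W_p$. By \cite[Section 3.2]{CW}, it is approximated within $\epsilon$ by a network \eqref{eq:net} whose size depends only on $\epsilon$ and $p$. Run $M$ copies of this network in parallel and average their outputs. Precede the $b$-th copy by $P_b$ and the clipping, which ReLUs compute exactly. The total size is $O_{\epsilon,p}(Md)$.
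\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Corollary \ref{cor:lowdim} gives (c). It also gives (a) and (b) for $d\le\epsilon^{-2}$, since $\Phi_d(t)\ge(t/\sqrt d)^d$. For $d\ge\epsilon^{-2}$, monotonicity in $d$ gives $\Phi_d(C/\epsilon)\ge(1+C^2)^{1/(2\epsilon^2)}$. So (a) and (b) follow from Theorem \ref{thm:inv} and Corollary \ref{cor:sumnet}.
\end{proof}

\section{Lower bounds on the latent dimension}

Since the distances increase with $p$, we may take $p=1$. The difficulty is that $\GW_1$ may match points in any way it likes. To restrict it, we add the \emph{anchors} $Y=\{\pm k^{-1/2}\}^k\subset\ball^k$ to our point sets. Let $\Sigma$ be the uniform measure on $Y$. For $x,\tilde x\in\ball^k$,
\begin{equation}\label{eq:anchor}
\int\big||x-y|-|\tilde x-y|\big|\,d\Sigma(y)\ge\frac12\int|\langle x-\tilde x,y\rangle|\,d\Sigma(y)\ge\frac{|x-\tilde x|}{3\sqrt k}.
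\end{equation}
For the first inequality, bound the integrand below by $\frac14\big||x|^2-|\tilde x|^2-2\langle x-\tilde x,y\rangle\big|$ and average over $\pm y$. The second is Khintchine's inequality with constant $1/\sqrt2$.

\subsection{Arbitrary continuous encoders}

The following consequence of the waist inequality lets us deal with the unknown matching by counting.

\begin{lemma}\label{lem:cover}
Let $f:[0,1]^n\to\R^a$ be continuous, with $a\ge1$. If every fiber of $f$ can be covered by $2^n$ balls of $\ell_1$-radius $n/100$, then $a\ge n/10^4$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $c_1=10^{-8}$. For all $1\le k\le d$ and $\epsilon>0$ we have $a(\GW_1)\ge\big(c_1/(\epsilon\sqrt k)\big)^k$. For $\epsilon\le c$ we have $a(\PW_1)\ge(c/\epsilon)^d$.
\end{theorem}

\begin{proof}
For points $v_0,\dots,v_n$ of a normed space at mutual distances at least $\delta$, define the \emph{bump map}
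\[
b(v)=\big((1-2\|v-v_i\|/\delta)_+\big)_{i=1}^n .
\]
At most one coordinate of $b(v)$ is nonzero, so $b$ is $(4/\delta)$-Lipschitz into $\ell_1^n$. It sends $v_0$ to $0$ and $v_i$ to the $i$-th basis vector.

\emph{Gromov--Wasserstein distance.} We may assume $\epsilon\sqrt k<c_1$. Put $\delta=1600\epsilon$ and $r=3\delta\sqrt k\le1/16$. By a volume argument, $\ball^k\subset\ball^d$ contains points $x_0,\dots,x_n$ at mutual distances at least $r$, where $n=\lceil r^{-k}\rceil-1$. For $w\in[0,1]^n$ let
\[
\mu_w=\frac1n\sum_{i=1}^n\big(w_i\delta_{x_i}+(1-w_i)\delta_{x_0}\big),\qquad A_w=\tfrac12\Sigma+\tfrac12\mu_w .
\]
For a tuple of points $\mathbf z=(z_y)_{y\in Y}$, define the profile $\pr_{\mathbf z}(x)=(|x-z_y|)_{y\in Y}$. Measure profiles in the norm of $L_1(\Sigma)$, and write $\mathbf y=(y)_{y\in Y}$. By \eqref{eq:anchor}, the profiles $\pr_{\mathbf y}(x_i)$ are at mutual distances at least $\delta$. Let $b$ be their bump map, and put $V(A,\mathbf z)=\int b(\pr_{\mathbf z}(x))\,dA(x)$. Then
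\[
w=2nV(A_w,\mathbf y)-nV(\Sigma,\mathbf y).
\]

Fix $w'$, and suppose that $\GW_1(A_w,A_{w'})\le\epsilon$, with optimal coupling $\pi$. For each anchor $y$, draw $z_y$ from the conditional law under $\pi$ of the second point, given that the first is $y$. Since $A_w\ge\Sigma/2$,
\[
\E_{\mathbf z}\int\|\pr_{\mathbf y}(x)-\pr_{\mathbf z}(x')\|\,d\pi(x,x')\le2\epsilon .
\]
So for some $\mathbf z$, the vectors $V(A_w,\mathbf y)$ and $V(A_{w'},\mathbf z)$ are within $8\epsilon/\delta$ in $\ell_1$. Hence $w$ is within $16n\epsilon/\delta=n/100$ of $2nV(A_{w'},\mathbf z)-nV(\Sigma,\mathbf y)$.

There are at most $(n+1+2^k)^{2^k}$ tuples $\mathbf z$ in the support of $A_{w'}$. This is at most $2^n$, because $n+1\ge16^k$. So for any $\epsilon$-sketch $\h$, Lemma \ref{lem:cover} applies to $w\mapsto\h(A_w)$. It gives $a\ge r^{-k}/(2\cdot10^4)\ge(c_1/(\epsilon\sqrt k))^k$.

\emph{Wasserstein distance under rigid motions.} Now take $r=800\epsilon$, $n=\lceil r^{-d}\rceil-1$, and points $x_0,\dots,x_n\in\ball^d$ at mutual distances at least $r$. Let $b$ be their bump map in $\R^d$, so that $w=n\int b\,d\mu_w$.

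If $\W_1(g\mu_{w'},\mu_w)\le\epsilon\le1$, then $|g(0)|\le3$. The rigid motions with $|g(0)|\le3$ have an $\epsilon$-net of size $(C/\epsilon)^{d^2+d}$ in the uniform norm on $\ball^d$. For small $\epsilon$ this size is at most $2^n$, uniformly in $d$. If $\PW_1(\mu_{w'},\mu_w)\le\epsilon$, then $w$ is within $8n\epsilon/r=n/100$ of $n\int b\,d(g\mu_{w'})$ for some $g$ in the net. Lemma \ref{lem:cover} gives $a\ge n/10^4\ge(c/\epsilon)^d$.
\end{proof}

\paragraph{Sharpness of the moment theorem.} Let $k=\min(d,K)$. On $\ball^k$ there are at most $(2eK/k)^k$ moments of degree at most $K$. By Theorem \ref{thm:lower}, they do not form an $\epsilon$-sketch for $\epsilon=c_1\sqrt k/(6K)$. So two measures on $\ball^k\subset\ball^d$ have equal moments up to degree $K$ and are at $\GW_1$ distance more than $c_1\sqrt{\min(d,K)}/(6K)$.

\subsection{Sum pooling costs a factor of the dimension}

We place $2^{\Omega(d)}$ far-apart copies of one $k$-dimensional configuration in $\ball^d$. The next lemma shows that, if the latent dimension is small, a large change inside some copy can be cancelled by changes that lie almost entirely in the other copies.

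\begin{lemma}\label{lem:cancel}
There is a universal $c_2>0$ with the following property. Let $h_{i,t}\in\R^a$ for $1\le i\le n$ and $1\le t\le M$, where $M\ge64n^2$ and $a\le c_2n^{1/4}\log M$. Then there are an index $t$, signs $s_i\in\{\pm1\}$ and real numbers $\omega_{i,t'}$ such that
\[
\frac1n\sum_is_ih_{i,t}+\sum_{i,t'}\omega_{i,t'}h_{i,t'}=0,\qquad\sum_{i,t'}|\omega_{i,t'}|\le4,\qquad\sum_i|\omega_{i,t}|\le\frac15 .
\]
\end{lemma}

\begin{proof}
We may assume that the vectors span $\R^a$. Let $\mathcal K$ be the convex hull of all the $\pm h_{i,t}$, and let $\mathcal E$ be the ellipsoid of Theorem \ref{thm:pisier}. Put $R=n^{1/4}$ and $c_2=1/(40C_0)$, so that $e^{20C_0a/R}\le\sqrt M$.

Partition $\mathcal K$ into at most $\sqrt M$ cells, each contained in a translate of $R\mathcal E$. For fixed $i$, at most $\sqrt M$ members of the list $h_{i,1},\dots,h_{i,M}$ are alone in their cell. So at least $M-n\sqrt M\ge M/2$ indices $t$ have the following property: for every $i$ there is $\nu(i,t)\ne t$ with $h_{i,t}-h_{i,\nu(i,t)}\in2R\mathcal E$. For each such $t$, the parallelogram law for the norm of $\mathcal E$ gives signs $s_{i,t}$ with
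\[
u_t:=\frac1n\sum_is_{i,t}\big(h_{i,t}-h_{i,\nu(i,t)}\big)\in\frac{2R}{\sqrt n}\,\mathcal E=\frac2R\,\mathcal E .
\]

The set $\frac2R\mathcal E$ is covered by $e^{20C_0a/R}\le\sqrt M$ translates of $\frac1{10}\mathcal K$. One translate therefore contains $u_t$ for at least $\sqrt M/2\ge n+2$ indices $t$. Among these, choose any $t_0$, and then choose $t\notin\{t_0,\nu(1,t_0),\dots,\nu(n,t_0)\}$.

By definition, $u_t-u_{t_0}$ equals $\frac1n\sum_is_{i,t}h_{i,t}$ plus a combination of vectors $h_{i,t'}$ with $t'\ne t$, whose coefficients have $\ell_1$ norm at most $3$. It also lies in $\frac15\mathcal K$, so it is a combination of the given vectors with coefficients of $\ell_1$ norm at most $\frac15$. Subtracting the two expressions proves the lemma.
\end{proof}

\begin{theorem}\label{thm:sumlower}
If $k\ge1$, $d\ge20k$ and $\epsilon\sqrt k\le c_1$, then $\asum(\GW_1)\ge c\,3^kd$.
\end{theorem}

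\begin{proof}
Let $n=81^k$ and $M=2^{d-k}\ge64n^2$. Choose $x_1,\dots,x_n\in\ball^k$ at mutual distances at least $1/81$. Choose $v_1,\dots,v_M\in\frac12\ball^{d-k}$ at mutual distances at least $1/4$. \emph{Cluster} $t$ is the image of $\ball^k$ under $x\mapsto(x/100,v_t)$, and it lies in $\ball^d$. Let $x_{i,t}$ and $\Sigma_t$ be the images of $x_i$ and $\Sigma$ under this map.

Suppose that $h:\ball^d\to\R^a$ has $a+1\le c_23^k\log M$. We construct $A,B$ with $\int h\,dA=\int h\,dB$ and $\GW_1(A,B)>\epsilon$. This proves the theorem.

Apply Lemma \ref{lem:cancel} to the vectors $(h(x_{i,t}),1)\in\R^{a+1}$. Changing all signs if necessary, we may assume that at most $n/2$ of the $s_i$ equal $+1$. View $\omega$ as a signed measure on the points $x_{i,t'}$, with positive and negative parts $\omega^\pm$. Put
\[
A=\alpha\Sigma_t+\frac1{100}\Big(\frac1n\sum_i\delta_{x_{i,t}}+\omega^-\Big),\qquad
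B=\alpha\Sigma_t+\frac1{100}\Big(\frac1n\sum_i(1+s_i)\delta_{x_{i,t}}+\omega^+\Big),
\]
where $\alpha\ge0.95$ is chosen so that $A$ has mass $1$. The linear relation of the lemma says that $B$ also has mass $1$ and that $\int h\,dA=\int h\,dB$.

Let $\pi$ be an optimal coupling for $\GW_1(A,B)$, and define
\[
\Delta(x,y)=\int\big||x-x'|-|y-y'|\big|\,d\pi(x',y'),\qquad\text{so that}\qquad\GW_1(A,B)=\int\Delta\,d\pi .
\]
Put $\delta=10^{-5}/\sqrt k$. Say that a point $y$ of $B$ \emph{fits} the index $i$ if $\Delta(x_{i,t},y)\le\delta$. We make two observations.

First, a point fits at most one index. Indeed, for $i\ne j$, the triangle inequality and \eqref{eq:anchor} give
\[
\Delta(x_{i,t},y)+\Delta(x_{j,t},y)\ge\int\big||x_{i,t}-x'|-|x_{j,t}-x'|\big|\,dA(x')\ge\frac{0.95}{100\cdot81\cdot3\sqrt k}>2\delta .
\]

Second, a point $y$ outside cluster $t$ fits no index. Its mean distance to $B$ is at least $0.95/4$, while the mean distance from $x_{i,t}$ to $A$ is at most $0.02+2\cdot0.05$. So $\Delta(x_{i,t},y)>0.1$.

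The anchors of cluster $t$ and the points $x_{i,t}$ with $s_i=+1$ number at most $2^k+n/2\le0.6n$. So at least $0.4n$ indices $i$ are fitted by none of them, and the corresponding points $x_{i,t}$ have total $A$-mass at least $0.004$. The remaining points of cluster $t$ have total $B$-mass at most $\frac1{100}\cdot\frac15=0.002$. Hence $\Delta>\delta$ on a set of $\pi$-measure at least $0.002$, and
\[
\GW_1(A,B)\ge0.002\,\delta=2c_1/\sqrt k>\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Part (c) is contained in Theorem \ref{thm:lower}. Let $c_0=c_1/(2e)$, $\epsilon\le c_0$ and $k=\min(d,\lfloor c_0^2/\epsilon^2\rfloor)$. Put $\lambda=c_0/(\epsilon\sqrt k)\ge1$.

If $k=d$, then $\Phi_d(c_0/\epsilon)\le(\sqrt2\lambda)^k$. If $k<d$, then $\Phi_d(c_0/\epsilon)\le\exp(c_0^2/(2\epsilon^2))\le e^k$. In both cases Theorem \ref{thm:lower} gives
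\[
a(\GW_1)\ge(2e\lambda)^k\ge2^k\,\Phi_d(c_0/\epsilon).
\]
This proves (a), and it proves (b) when $d<20k$. When $d\ge20k$, Theorem \ref{thm:sumlower} gives $\asum(\GW_1)\ge c\,3^kd\ge c\,d\,\Phi_d(c_0/\epsilon)$.
\end{proof}

\section{Concluding Remarks}

Both distances in the question of Chen and Wang have size-independent invariant sketches, but they behave very differently in high dimension. For $\PW_p$, the covering number is the right latent dimension for every continuous encoder. For $\GW_p$ at a fixed accuracy, the optimal dependence on $d$ is linear for sum pooling, and there is none for nonlinear invariant encoders.

Our optimality statements concern the latent dimension. The readouts come from universal approximation, and we have not optimized how their size depends on $\epsilon$. The encoder of Theorem \ref{thm:inv} uses singular value decompositions and is not itself an MLP. It would be interesting to know whether a standard architecture on Gram matrices attains the same latent dimension, and whether the readout can have size $\exp(O(\epsilon^{-2}))$.

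\appendix
\section{Extra proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:readout}}

(i) If $\h(A)=\h(B)$, then one number is within $\epsilon$ of both $D(A,B)$ and $D(A,A)=0$.

(ii) Let $Z$ be the closure of $\h(\mathcal Y)$, which is compact. Cover $Z$ by finitely many open balls of radius $\tau$ with centers $\h(A_i)$, and take a subordinate partition of unity $(\lambda_i)$. The function
\[
f(u,v)=\sum_{i,j}\lambda_i(u)\lambda_j(v)D(A_i,A_j)
\]
is continuous and symmetric on $Z\times Z$. By the triangle inequality, $f(\h(A),\h(B))$ is within $4\epsilon$ of $D(A,B)$. By universality of DeepSets on two-element multisets \cite[Theorem 2.1]{CW} and of MLPs, $f$ is within $\epsilon$ of $\rho(\phi(u)+\phi(v))$ for some MLPs $\phi,\rho$.

Finally, let $\h$ be an $\epsilon$-sketch. It is bounded, and $|\h(A)-\h(B)|$ is continuous and positive on the compact set of pairs with $D(A,B)\ge2\epsilon$. So it is bounded below there by some $\tau>0$. \qed

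\subsection{Proof of Lemma \ref{lem:JL}}

Let $P\in\R^{k\times d}$ have independent $N(0,1/k)$ entries. For a unit vector $u$ and $t>0$, we have $\Pr(||Pu|-1|>t)\le2e^{-ckt^2}$ \cite[Theorem 3.1.1]{Vershynin}.

Consider the events $\{P:|Pu|>1\}$ and $\{P:|Pu|<1\}$, for $u\in\R^d$. Membership of a fixed $P$ is decided by the sign of a quadratic polynomial in the $d$ parameters $u$. By Warren's bound on sign patterns \cite{Warren}, these events form a class of VC dimension $O(d)$. By the uniform law of large numbers \cite[Theorem 8.3.23]{Vershynin}, some sample $P_1,\dots,P_M$ with $M\le Cd\epsilon^{-2p}$ reproduces all their probabilities to within $\epsilon^p$. Rescaling $u$, we find that for every unit vector $u$ and every $t>0$,
\begin{equation}\label{eq:tail}
\frac1M\#\big\{b:\big||P_bu|-1\big|>t\big\}\le2e^{-ckt^2}+2\epsilon^p .
\end{equation}

Fix $x\ne x'$ in $\ball^d$. Put $u=(x-x')/|x-x'|$ and $e_b=\big||\Pi_bx-\Pi_bx'|-|x-x'|\big|\le4$. By \eqref{eq:tail} with $t=1$, both $P_bx$ and $P_bx'$ lie in $2\ball^k$ for all but a fraction $C\epsilon^p$ of the indices $b$. When they do, $e_b\le\min(4,2||P_bu|-1|)$. Integrating \eqref{eq:tail} against $pt^{p-1}$ over $0<t<2$ gives
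\[
\frac1M\sum_be_b^p\le C(k^{-p/2}+\epsilon^p)\le C\epsilon^p .
\]
Average this over independent $x,x'\sim A$, and use the coupling $(X,\Pi_bX)$. We get $\frac1M\sum_b\GW_p(A,\Pi_bA)^p\le C\epsilon^p$, and Jensen's inequality finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:cover}}

Suppose that $a<n/10^4$. Let $\Psi:\R^n\to[0,1]^n$ apply the Gaussian distribution function to each coordinate. This map is $1$-Lipschitz and sends $\gamma_n$ to Lebesgue measure. Markov's inequality gives $\gamma_a(\sqrt{2a}\,\ball^a)\ge1/2$.

By Theorem \ref{thm:waist} applied to $f\circ\Psi$, some fiber of $f$ has a Euclidean $\sqrt{2a}$-neighborhood of volume at least $1/2$. Every point of this neighborhood is within $\ell_1$ distance $\sqrt{2an}\le n/70$ of the fiber. So the neighborhood is covered by $2^n$ balls of $\ell_1$-radius $n/40$. Their total volume is
\[
2^n\frac{(n/20)^n}{n!}\le\Big(\frac e{10}\Big)^n<\frac12,
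\]
a contradiction. \qed

\end{document}
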